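# Step-Size Limits of an LMS Algorithm for Tracking Dominant Subspaces

Claude

*Autonomous unpublished manuscript*

*Abstract*—Delmas and Cardoso computed the error of the Xu–Yang least mean square (LMS) subspace algorithm to first order in the step size $\gamma$. This paper determines how far the step size can be raised when the dimension $n$ grows, for a fixed rank and independent circular Gaussian observations with covariance $R$. The weight matrix $W$ settles at $W^HW\approx(2-u)I$, where $u=2/(1+\sqrt{1+\gamma\operatorname{Tr}R})$, and this reduces the effective step size to $\gamma u$. The stability limit is therefore of order $n^{-1/3}$ rather than $n^{-1}$. Specifically, let $R$ have unit norm and bounded condition number, and let $\gamma=n^{-p}$. If $p>1/3$, a suitably initialized $W$ stays bounded for $\exp(n^c)$ iterations with high probability. If $0<p<1/3$, every start with $W^HW\succeq I$ exceeds any fixed bound within $O(1)$ iterations with high probability. Under a spectral gap condition, we also give a closed-form lower bound on the steady-state error of the suitably initialized algorithm, for an arbitrary noise spectrum. For well-conditioned $R$ and $\gamma\operatorname{Tr}R$ of order one, every orthonormal start attains it. Finally, we construct an example with two weak sources in which the squared error of adaptive MUSIC exceeds its first-order prediction by a factor of order at least $n$.

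*Index Terms*—Adaptive MUSIC, large arrays, lower bounds, stability, subspace tracking.

## I. INTRODUCTION

### Subspace Tracking at Finite Step Size

Adaptive subspace estimators are usually assessed in fixed dimension, with a vanishing step size. In practice, the step size is made as large as possible, and the number of sensors may be large. For the ordinary LMS filter, mean square stability requires $\gamma\operatorname{Tr}R=O(1)$ [4].

High-dimensional studies of subspace algorithms go back to the statistical physics literature [5]. Wang, Eldar, and Lu [6] proved finite-horizon differential equation limits for Oja's method, GROUSE, and PETRELS in white noise, and found phase transitions in the steady states of these equations. Refinetti and Goldt [7] derived such equations heuristically for autoencoders. General finite-horizon limit theorems are given in [8] and [9]. Demir and Dogan [10] studied a variant of Oja's rule in which the norm of the iterate sets the effective step size. Dey [11] located a transition for Oja's algorithm at sample sizes of order $n\log n$.

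To our knowledge, these works give neither the stability limit of the algorithm below nor its steady state at finite step size. Our analysis allows $\gamma\operatorname{Tr}R\to\infty$ and colored noise, and it concerns the iterates themselves over long horizons.

### Algorithm Under Study

Let $x_0,x_1,\dots$ be independent, zero-mean, circular Gaussian vectors of $\mathbb C^n$. Their covariance $R$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. For $r<n$, put $V_S=[v_1,\dots,v_r]$, $\Pi=V_SV_S^H$, and $\Pi^\perp=I-\Pi$. The algorithm of Yang [2] and Xu [3] updates an $n\times r$ matrix by

$$W_{t+1}=W_t+\gamma\,(x_ty_t^HU_t-W_ty_ty_t^H),\tag{1}$$

where $y_t=W_t^Hx_t$, $U_t=2I-G_t$, and $G_t=W_t^HW_t$.

Delmas and Cardoso [1] analyzed $P_t=W_tW_t^H$ for fixed $R$ and $\gamma\to0$. Assuming convergence of moments, they obtained

$$E\|P_t-\Pi\|_{\rm Fro}^2\sim\sum_{a\le r}\mathcal E_a,\qquad \mathcal E_a\stackrel{\rm def}{=}\gamma\sum_{b>r}\frac{\lambda_a\lambda_b}{\lambda_a-\lambda_b}.\tag{2}$$

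They found that $W_t$ is orthonormal to first order and that the error has the same structure as in batch estimation. Their simulations supported (2) over a wide range of step sizes. We determine how far these findings extend.

*Outline of the Paper:* Section II establishes the stability limit and the lower bound. Section III compares the result with batch estimation and treats direction-of-arrival (DOA) estimation. Section IV evaluates the formulas on an example. The proofs are collected in Section VI.

## II. ASYMPTOTIC PERFORMANCE ANALYSIS

### A. A Short Review of Three Inequalities

Let $q\neq0$ be a real polynomial of degree at most four in a Gaussian vector of any dimension. For $p\ge2$ and $\alpha>0$, hypercontractivity [14, Ch. 5] and the Carbery–Wright inequality [16] give

$$\|q\|_p\le p^2\|q\|_2,\qquad \Pr(|q|\le\alpha\|q\|_2)\le C\alpha^{1/4},\tag{3}$$

with an absolute constant $C$. For real martingale differences $\xi_j$ and $p\geq 2$, the Burkholder [15] and Doob inequalities give

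$$\Big\|\max_k\Big|\sum_{j<k}\xi_j\Big|\Big\|_p\le2p\Big(\sum_j\|\xi_j\|_p^2\Big)^{1/2}.\tag{4}$$

### B. Scaling and Initial Conditions

We consider sequences of problems in which $r$ is fixed, while $n$, $R$, $\gamma$, and $W_0$ may all vary. Define

$$\kappa=\gamma\operatorname{Tr}R,\qquad u=\frac{2}{1+\sqrt{1+\kappa}},\qquad h=\gamma u,$$

$$\ell=\lambda_1+h\operatorname{Tr}R^2,\qquad \varepsilon=\gamma\ell,\qquad L=\varepsilon^{-1/10}.$$

The number $u$ satisfies

$$\kappa u^2=4(1-u).\tag{5}$$

The small parameter is $\varepsilon$. No bound on $\kappa$ is assumed. A random $o(1)$ term tends to zero in probability, uniformly over the stated range of times. "With high probability" means with probability tending to one. Unmarked matrix norms are spectral norms, and a prime denotes the value after one update.

We call $W_0$ *balanced* if

$$\|G_0-(2-u)I\|=o(u),\qquad \|W_0^HRW_0\|=O(u\ell).$$

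For $n\ge2r$, an example is the matrix with columns

$$\sqrt u\,v_a+\sqrt{2-2u}\,v_{n+1-a},\qquad a\le r.\tag{6}$$

Indeed, the $r$ smallest eigenvalues have mean at most $\operatorname{Tr}R/n\le\operatorname{Tr}R^2/\operatorname{Tr}R$. Hence (5) gives $\operatorname{Tr}(W_0^HRW_0)\le ru\ell$.

Replacing $(x_t,\gamma)$ by $(x_t/\sqrt\ell,\gamma\ell)$ leaves (1) unchanged. Lemmas 2–4 use the resulting normalization

$$\ell=1,\qquad h\le\gamma=\varepsilon,\qquad \|R\|\le1,\qquad h\operatorname{Tr}R^2\le1.\tag{7}$$

### C. The Stability Limit

The Gram matrix obeys a deterministic barrier principle.

**Lemma 1:** Put $\alpha_0=4-\gamma y^HGy$, $\alpha_1=2-\gamma|y|^2$, and $\alpha_2=\gamma|x|^2$. For real $\nu$, let

$$\Delta=U-\nu I,\qquad\varphi=\alpha_0-2\alpha_1\nu-\alpha_2\nu^2,\qquad\beta=\alpha_1+\alpha_2\nu .$$

Then

$$U'-U=\gamma\big[\varphi\,yy^H-\beta(yy^H\Delta+\Delta yy^H)-\alpha_2\Delta yy^H\Delta\big].\tag{8}$$

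Let $m=|y^H\Delta y|$, and fix a sign. If $\pm\Delta\succeq0$, $\gamma\alpha_2m\le1/2$, and $\pm\varphi\ge2\gamma\beta^2m$, then $\pm(U'-\nu I)\succeq0$.

Since $\varphi\approx4-4\nu-\kappa\nu^2$, this lemma confines $U$ near the root $u$ of (5). To describe the remaining motion, write $x=R^{1/2}g$ with $g$ standard, and set

$$B=R^{1/2}W/\sqrt u,\qquad Z=B^HB,\qquad z=B^Hg,\qquad\Omega=U/u.$$

Then (1) becomes

$$B'=B+hD,\qquad D=Rgz^H\Omega-Bzz^H,\qquad ED=RB\Omega-BZ.\tag{9}$$

**Lemma 2:** Assume (7). Let $F$ be Hermitian and commute with $R$, let $F$, $\Omega$, and $Z$ be bounded, and put $Q=B^HFB$. The entries of $Q'-Q$, and those of $v^H(B'-B)$ for a unit vector $v$, are polynomials of degree at most four in $(g,\bar g)$ with $L^2$ norm $O(h)$. Moreover,

$$E(Q'-Q)=h\big[2B^HRFB-QZ-ZQ+h\operatorname{Tr}(R^2F)Z+O(\|\Omega-I\|+\sqrt h)\big].\tag{10}$$

**Theorem 1:** Let $\varepsilon\to0$, and let $W_0$ be balanced. With high probability, for all $t\le e^L$,

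$$\|G_t-(2-u)I\|=o(u),\qquad\|W_t^HRW_t\|=O(u\ell).$$

If $\lambda_1/\lambda_n$ is bounded, then $\varepsilon\to0$ is equivalent to $n(\gamma\lambda_1)^3\to0$. The next theorem shows that this exponent cannot be improved.

**Theorem 2:** Let $\lambda_1/\lambda_n$ be bounded, $\gamma\lambda_1\to0$, and $H\stackrel{\rm def}{=}n(\gamma\lambda_1)^3\to\infty$. For every fixed $M$ and every $W_0$ with $G_0\succeq I$, with high probability $\|G_t\|>M$ for some

$$t\le 4+\lceil4\log n/\log H\rceil.$$

For well-conditioned $R$ and $\gamma\lambda_1=n^{-p}$, the horizon in Theorem 1 is at least $\exp(n^c)$, for some $c>0$, when $p>1/3$. The exit time in Theorem 2 is bounded when $0<p<1/3$. For $1/3<p<1$, we have $u\to0$, so $P_t$ is close to *twice* a projector.

The initialization matters for large steps. If $G_0=I$, then $G_1=I+\gamma^2|x_0-W_0y_0|^2y_0y_0^H$, which is already unbounded when $p<1/2$.

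### D. Solution over a Finite Window

We now solve (9) over $O(1/h)$ iterations. The method combines two known ideas. One is the linearization of Oja's flow by a matrix change of variables (see [12]). The other is the description of stochastic gradient noise by a Volterra equation [13]. Define

$$k(\tau)=h\sum_{b>r}\lambda_b^2e^{2\lambda_b\tau},\qquad\psi(T)=1+\int_0^Tk(T-\tau)\psi(\tau)\,d\tau,$$

$$f_T(\lambda)=2\int_0^Te^{2\lambda(T-\tau)}\psi(\tau)\,d\tau.$$

For a window starting at time $t$, let $K_0=I$ and $K_{j+1}=(I+hZ_{t+j})K_j$.

**Lemma 3:** Assume (7) and the hypotheses of Theorem 1. Fix $T>0$, put $N=\lfloor T/h\rfloor$, and let $v$ be a deterministic unit eigenvector of $R$ with eigenvalue $\lambda$. Uniformly in $t\le e^L-N$ and $j\le N$,

$$e^{-\lambda jh}v^HB_{t+j}K_j=v^HB_t+o(1),\tag{11}$$

$$K_N^HK_N=I+B_t^Hf_T(R)B_t+o(1).\tag{12}$$

Long windows are governed by

$$s(\lambda)=\frac h2\sum_{b>r}\frac{\lambda_b^2}{\lambda-\lambda_b},\qquad J_T(\lambda)=\lambda e^{-2\lambda T}f_T(\lambda).\tag{13}$$

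**Lemma 4:** Assume (7), fix $\delta,\delta'>0$, and let $\lambda\ge\lambda_{r+1}+\delta$. The following limits hold as $T\to\infty$, uniformly in $R$, $\gamma$, $\lambda$, and $\mu$.

1. $1/J_T(\lambda)$ decreases to $(1-s(\lambda))_+$.
2. If $s(\lambda)\le1-\delta'$ and $0\le\mu\le\lambda-\delta'$, then $e^{-2\lambda T}f_T(\mu)\to0$.

### E. The Steady State

A start may be orthogonal to the dominant subspace. To handle this case, we use a discrete form of the classical change-of-measure proof of the support theorem for diffusions.

**Lemma 5:** Let $\xi_0,\dots,\xi_{N-1}$ be martingale differences in $\mathbb R^d$, with conditional covariances at least $cI$ and conditional fourth moments at most $C$. There is a constant $C'$ such that, for every $b>0$, all sufficiently large $N$, and all $|w|\le b$,

$$\Pr\Big(\Big|N^{-1/2}\sum_j\xi_j-w\Big|\le C'\Big)\ge\tfrac14e^{-1-C'b^2}.$$

Define the normalized overlap matrix and its candidate limit by

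$$X_t=V_S^HP_tV_S/u,\qquad \chi_a=(1-s(\lambda_a))_+,\qquad X_*=\operatorname{Diag}(\chi_1,\dots,\chi_r).$$

**Theorem 3:** Fix $\delta>0$. The following statements hold uniformly for $t_*\le t\le e^L$.

(a) Let $\varepsilon\to0$, $\lambda_r-\lambda_{r+1}\ge\delta\ell$, and $h\ell t_*\to\infty$. For every balanced $W_0$, we have $X_t\preceq X_*+o(1)I$ and

$$\|P_t-\Pi\|_{\rm Fro}^2\ \ge\ r(1-u)^2+\sum_{a\le r}\min\{u^2\mathcal E_a,\ 4-2u\}-o(1).\tag{14}$$

(b) If also $X_0\succeq\delta I$, then $X_t=X_*+o(1)$, and (14) is an equality up to $o(1)$. This covers (6), for which $X_0=I$.

(c) Suppose instead that $n\to\infty$, $\lambda_1/\lambda_n$ is bounded, $\lambda_r-\lambda_{r+1}\ge\delta\lambda_1$, $\kappa$ stays in a compact subset of $(0,\infty)$, and $t_*/(n\log n)\to\infty$. For every $W_0$ with $I\preceq G_0\preceq(2-u)I$, we have $G_t=(2-u)I+o(1)$, and the conclusions of (b) hold. This includes every orthonormal start.

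### F. Analysis

Expression (14) differs from (2) in three ways.

- The term $r(1-u)^2$ is the limit of $\|W_t^HW_t-I\|_{\rm Fro}^2$. Under the hypotheses of Theorem 1, the columns are asymptotically orthonormal if and only if $\gamma\operatorname{Tr}R\to0$.
- Each term of (2) is multiplied by the same factor $u^2$.
- Each term saturates. If $s(\lambda_a)\ge1$, then $v_a^HP_tv_a=o(u)$, so the eigenvector $v_a$ is lost. In case (c), this happens even from $W_0=V_S$.

We have $\mathcal E_a\ge\kappa-O(\varepsilon)$ and $(1-u)^2=(1-u)u^2\kappa/4$. In cases (b) and (c), the error is therefore at most $\frac14u^2(5-u)\sum_a\mathcal E_a+o(1)$. The factor is below one for $u<1$, so (2) does not give the limiting error when $\gamma\operatorname{Tr}R$ stays away from zero. Our remainders are additive, and Theorem 3 does not replace (2) when the error itself tends to zero.

## III. FURTHER INVESTIGATIONS

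### A. Comparison with Batch Estimation

Consider white noise, with $\lambda_b=\sigma^2$ for $b>r$ and $\lambda_a=\sigma^2(1+\rho_a)$ for $a\le r$, in the setting of Theorem 3(c). Let $\hat\Pi_t$ be the orthogonal projector onto the range of $W_t$. By (5), $(2-u)/u=1+\kappa u/2$. Hence

$$v_a^H\hat\Pi_tv_a=\frac{\big(1-\kappa u/(2\rho_a)\big)_+}{1+\kappa u/2}+o(1).\tag{15}$$

The limit vanishes exactly when $\kappa\ge\rho_a(\rho_a+2)$.

For batch estimation from $m$ snapshots with $n/m\to c$, the corresponding limit is $(1-c/\rho_a^2)_+/(1+c/\rho_a)$; see [17]–[19]. The two expressions coincide, including their thresholds, when

$$m=\frac{2}{\gamma u(\lambda_a-\sigma^2)}.$$

With $u=1$, this is the equivalent sample size found at first order in [1]. That correspondence thus remains exact for the overlaps at finite error, once $\gamma$ is replaced by $\gamma u$.

### B. Application to DOA Tracking

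Take a uniform linear array with steering vector $e(\theta)=(e^{i(j-(n+1)/2)\theta})_{j\le n}$. Fix $\rho>0$, $\kappa_0>0$, and $0<\phi_0<\pi$. Let $r=2$, $\theta_{1,2}=\pm\phi_0/n$, and

$$R=\sigma^2\Big[I+\frac\rho n\sum_{j=1}^2e(\theta_j)e(\theta_j)^H\Big],\qquad\gamma=\frac{\kappa_0}{n\sigma^2}.$$

The first-order variance of adaptive MUSIC [1, eq. (75)] is

$$\frac{\gamma}{4\,|\Pi^\perp \dot e(\theta_j)|^2}\sum_{a\le2}\frac{\lambda_a\sigma^2}{\lambda_a-\sigma^2}|e(\theta_j)^Hv_a|^2,$$

where $\dot e=de/d\theta$. Here $|\Pi^\perp\dot e(\theta_j)|^2\asymp n^3$, because $\tau e^{\pm i\phi_0\tau}$ is not in the span of $e^{i\phi_0\tau}$ and $e^{-i\phi_0\tau}$ on $[-\frac12,\frac12]$. The prediction is therefore $O(n^{-3})$.

**Corollary 1:** Suppose that $\kappa_0<\rho_+(\rho_++2)$, where $\rho_+=\rho(1+\sin\phi_0/\phi_0)$. Let $W_0$ be orthonormal, $t/(n\log n)\to\infty$, and $t\le e^L$. There is $c>0$ such that, with high probability, $e(\theta)^H(I-P_t)e(\theta)$ has no stationary point within $c/n$ of either DOA. The squared error of adaptive MUSIC is then at least $c^2/n^2$.

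This holds however small the constant $\kappa_0$ is. The cause is that the two eigenvectors receive unequal weights. Vallet, Mestre, and Loubaton [19] identified this mechanism for batch MUSIC.

## IV. NUMERICAL ILLUSTRATION

The table evaluates the limiting formulas for $r=1$, white noise, and $\lambda_1=4\sigma^2$. These values are not simulation results.

| $\gamma\operatorname{Tr}R$ | $W^HW$ | Prediction (2) | Error (14) | Overlap (15) |
|---|---|---|---|---|
| 0.21 | 1.048 | 0.280 | 0.256 | 0.879 |
| 1.25 | 1.200 | 1.667 | 1.107 | 0.556 |
| 3 | 1.333 | 4.000 | 1.889 | 0.333 |
| 15 | 1.600 | 20.00 | 3.560 | 0 |

## V. CONCLUSION

For independent Gaussian data, the loss of orthonormality in the LMS subspace algorithm acts as a gain control. For well-conditioned covariances and balanced starts, it raises the stability limit to order $n^{-1/3}$, and no further. Accuracy has a separate limit: under the hypotheses of Theorem 3, the eigenvector $v_a$ is lost when $s(\lambda_a)\ge1$. These results hold in probability, over the stated finite horizons. They do not assert convergence of moments, and they leave open the critical window $n(\gamma\lambda_1)^3\asymp1$.

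## VI. PROOFS

Normalization (7) is used except in the proof of Theorem 2. The expectation of a single update is conditional on the past. The positive constants $c$ and $C$ may change from line to line.

We use one localization convention. If the state is about to leave a specified set on which $\Omega$ and $Z$ are bounded, it is frozen. Later martingale differences are computed from trial updates of the frozen state with the new observations. They agree with the true differences up to and including the exit step.

Consider a martingale with $O(1/h)$ differences, each conditionally a Gaussian polynomial of degree at most four with $L^2$ norm $O(h)$. By (3) and (4) with $p=L$, its maximum has $L^p$ norm at most $CL^3\sqrt h\le CL^{-2}$. Hence

$$\Pr\Big(\max_k\Big|\sum_{j<k}\xi_j\Big|>1/L\Big)\le(C/L)^L.\tag{16}$$

This permits a union bound over $O(e^L)$ such martingales.

*Proof of Lemma 1:* Put $p=Uy$, so that $Gy=2y-p$. From (1),

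$$G'-G=\gamma\big[2(yp^H+py^H)-4yy^H\big]+\gamma^2(xp^H-Wyy^H)^H(xp^H-Wyy^H).\tag{17}$$

Since $W^Hx=y$, this gives

$$U'-U=\gamma[\alpha_0yy^H-\alpha_1(yp^H+py^H)-\alpha_2pp^H].$$

Substituting $p=\nu y+\Delta y$ yields (8).

For a vector $w$, let $a=|w^H\Delta w|^{1/2}$ and $b=|w^Hy|$. As $\pm\Delta\succeq0$, we have $|w^H\Delta y|\le a\sqrt m$. Therefore

$$\pm w^H(U'-\nu I)w\ge\tfrac12a^2-2\gamma|\beta|\sqrt m\,ab+2\gamma^2\beta^2mb^2\ge0.$$

Q.E.D.

*Proof of Lemma 2:* We have $Q'-Q=h(B^HFD+D^HFB)+h^2D^HFD$. The Gaussian variables $z$, $B^HFRg$, and $v^HRg$ have bounded dimension and covariance. Thus $B^HFD$ and $v^HD$ are bounded in $L^2$, and

$$hD^HFD=h(g^HR^2Fg)\,\Omega zz^H\Omega+O_{L^2}(h).$$

By (7), the scalar $hg^HR^2Fg$ has bounded mean $h\operatorname{Tr}(R^2F)$ and variance $h^2\operatorname{Tr}(R^4F^2)=O(h)$. By (3), its deviation from the mean is also $O(\sqrt h)$ in $L^4$. The assertions now follow from (9). Q.E.D.

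*Proof of Theorem 1:*

*Step 1: Confinement of $\Omega$.* Let $1/L\le\omega_-\le1/2$ and $1/L\le\omega_+\le C$. We show that the band

$$(1-\omega_-)I\preceq\Omega\preceq(1+\omega_+)I\tag{18}$$

is preserved as long as $\operatorname{Tr}Z$ is bounded by a constant $C_0$.

At each step, outside an event of probability $Ce^{-cL^2}$,

$$|z|^2\le L^2,\qquad\big||x|^2-\operatorname{Tr}R\big|\le L^2\sqrt{\operatorname{Tr}R^2}.$$

With high probability, these bounds hold at all relevant times $t\le e^L$. They give $|y|^2\le uL^2$ and $u^2|\alpha_2-\kappa|\le L^2\sqrt\varepsilon=L^{-3}$.

Apply Lemma 1 with $\nu=u(1+w)$, where $w=\omega_+$ or $w=-\omega_-$. By (5),

$$\varphi=-4w\,[u+(1-u)(2+w)]+O(L^{-3}).$$

The bracket is at least one. So $\varphi$ has the sign of $-w$, and $|\varphi|\ge3/L$. Also $m=O(u^2L^2)$, $\alpha_2=O(u^{-2})$, and $\beta=O(u^{-1})$. Both $\gamma\alpha_2m$ and $\gamma\beta^2m$ are therefore $O(L^{-8})$. Lemma 1 preserves both sides of (18).

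*Step 2: Confinement of $Z$.* Take $\omega_\pm=\max(1/L,\|\Omega_0-I\|)=o(1)$. Choose a constant $C_1\ge\max(2r,\operatorname{Tr}Z_0)$, and put $C_0=C_1+1$. By (10) with $F=I$, the drift of $\operatorname{Tr}Z$ is at most

$$h\big[3\operatorname{Tr}Z-(2/r)(\operatorname{Tr}Z)^2+o(1)\big].$$

This is at most $-h$ when $C_1\le\operatorname{Tr}Z\le C_0$.

Suppose that $\operatorname{Tr}Z$ first exceeds $C_0$ at a time $t\le e^L$, and that it was last at most $C_1$ at time $t-j$. By (16), applied to blocks of length $\lceil1/h\rceil$ with all starting times, with high probability

$$\operatorname{Tr}Z_t\le C_1+O(h)-hj+(1+hj)/L<C_0.$$

This is a contradiction. Q.E.D.

*Proof of Theorem 2:* Normalize $\lambda_1=1$, and assume $M>1$. Then $\kappa\asymp\gamma n\to\infty$ and $\gamma\sqrt\kappa\asymp\sqrt H$. Put

$$\tilde U=U+(2/\kappa)I,\qquad\tilde u=u+2/\kappa,\qquad d=\min_\pm\|\tilde U\mp\tilde uI\|.$$

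By (5), $\kappa\tilde u^2=4+4/\kappa$. Let $\mathcal T$ be the set of states with $\frac12I\preceq G\preceq MI$. On $\mathcal T$, the covariance of $y$ lies between $cI$ and $MI$.

*Step 1: One update has a large spread.* We claim that, on $\mathcal T$, some real coordinate of $U'$ has standard deviation at least $c(\sqrt H\,d+\gamma^2)$.

Split $g$ along the range of $R^{1/2}W$ and its orthogonal complement. This shows that $E(|x|^2\mid y)$ is the sum of a constant $\operatorname{Tr}R+O(1)$ and a bounded quadratic form in $y$. By (17), $E(U'\mid y)=U+q_2(y)+q_4(y)$, with homogeneous parts

$$q_2(y)=\gamma\kappa(\tilde u^2yy^H-\tilde Uyy^H\tilde U)+O(\gamma^2|y|^2),$$

$$q_4(y)=-\gamma^2\big[(y^HGy)yy^H+O(\|U\||y|^4)\big].$$

Write $\|q_j\|=\sup_{|y|=1}\|q_j(y)\|$. Polynomials of degree at most four in $(y,\bar y)$, modulo constants, form a finite-dimensional space. Norms on it are equivalent, uniformly over the compact set of covariances in question. Conditioning decreases variance, so some coordinate of $U'$ has standard deviation at least $c\max(\|q_2\|,\|q_4\|)$.

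Let $\tilde u_i$ be the eigenvalues of $\tilde U$. In its eigenbasis, the main term of $q_2$ has entries $\gamma\kappa(\tilde u^2-\tilde u_i\tilde u_j)y_i\bar y_j$. Put

$$a=\max_{i,j}|\tilde u^2-\tilde u_i\tilde u_j|,\qquad b=\max_i\big|\tilde u-|\tilde u_i|\big|.$$

Taking $i=j$ gives $a\ge\tilde ub$. If all the $\tilde u_i$ have the same sign, then $d\le b$. Otherwise $a\ge\tilde u^2$ and $d\le2\tilde u+b$. In both cases $a\ge\tilde ud/3$, so

$$\|q_2\|\ge c\sqrt H\,d-C\gamma^2.$$

If $d$ is below a small constant, then $\|U\|$ is small and $\|q_4\|\ge\gamma^2/4$. The two bounds together give the claim. For larger $d$, the bound on $q_2$ suffices.

*Step 2: Exit from $\mathcal T$.* Apply the second inequality of (3) to that coordinate, centered in turn at its values for $\tilde U=\tilde uI$ and $\tilde U=-\tilde uI$. This gives

$$\Pr\big(d'\le\alpha(\sqrt H\,d+\gamma^2)\big)\le C\alpha^{1/4}.$$

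Let $\xi_t=\log_+[(\sqrt Hd_t+\gamma^2)/d_{t+1}]$ before the exit from $\mathcal T$, and $\xi_t=0$ afterward. Then $E\xi_t\le C$.

Put $t_0=4+\lceil4\log n/\log H\rceil$. By Markov's inequality, $\sum_{t<t_0}\xi_t\le(t_0/8)\log H$ with probability $1-O(1/\log H)$. On this event, if no exit occurs by time $t_0$, then

$$\log d_{t_0}\ge2\log\gamma+\Big(\frac{t_0-1}2-\frac{t_0}8\Big)\log H\ge-\frac23\log n+\log n.$$

This is impossible, because $d$ is bounded on $\mathcal T$.

Finally, (17) gives $G'\succeq G-C\gamma|y|^2I$ on $\mathcal T$. The total decrease of the smallest eigenvalue of $G$ up to the exit, within $t_0$ steps, thus has mean $O(\gamma t_0)$. This tends to zero: $t_0$ is bounded if $\gamma\ge n^{-1/4}$, and $t_0=O(\log n)$ otherwise. Since $G_0\succeq I$, with high probability the exit occurs through $\|G\|>M$. Q.E.D.

*Proof of Lemma 3:* Localize on the set of Theorem 1. There $\|K_j\|\le e^{C_0T}$ and $\|K_j^{-1}\|\le1$. Moreover, $K_{j+1}$ is known before $x_{t+j}$ is drawn. By (9),

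$$E(v^HB_{t+j+1}K_{j+1})=v^HB_{t+j}\big[I+h\lambda\Omega_{t+j}+O(h^2)\big]K_j.$$

Summing the increments gives

$$e^{-\lambda jh}v^HB_{t+j}K_j=v^HB_t+h\sum_{i<j}e^{-\lambda(i+1)h}v^H(D_{t+i}-ED_{t+i})K_{i+1}+O\Big(h+h\sum_{i<j}\|\Omega_{t+i}-I\|\Big).\tag{19}$$

Now (16) proves (11).

Next, the definition of $f$ gives

$$\partial_Tf_T(\lambda)=2\lambda f_T(\lambda)+2+h\sum_{b>r}\lambda_b^2f_T(\lambda_b),\qquad f_0=0.\tag{20}$$

By (7), $f$ and its first two derivatives in $T$ are uniformly bounded for bounded $T$ and $0\le\lambda\le1$. Define

$$Q_j=B_{t+j}^Hf_{(N-j)h}(R)B_{t+j},\qquad\Psi_j=K_j^H(I+Q_j)K_j.$$

The last term of (20) differs from $h\operatorname{Tr}(R^2f_T(R))$ by $O(h)$. Combining (10) and (20), with $Z=Z_{t+j}$, gives

$$E(I+Q_{j+1})=I+Q_j-h\big[Z(I+Q_j)+(I+Q_j)Z\big]+o(h).$$

Multiplication on both sides by $I+hZ$ cancels the bracket, so $E\Psi_{j+1}=\Psi_j+o(h)$. By Lemma 2 and (16), $\Psi_N=\Psi_0+o(1)$. This is (12). Q.E.D.

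*Proof of Lemma 4:* Put $\tilde\psi(\tau)=2\lambda e^{-2\lambda\tau}\psi(\tau)$ and $\tilde k(\tau)=e^{-2\lambda\tau}k(\tau)$. Then

$$J_T=\int_0^T\tilde\psi,\qquad\tilde\psi=2\lambda e^{-2\lambda\tau}+\tilde k*\tilde\psi,\qquad\int_0^\infty\tilde k=s\stackrel{\rm def}{=}s(\lambda).$$

Iterating the renewal equation gives

$$J_T=\sum_{j\ge0}s^j\Pr(\eta_0+\dots+\eta_j\le T).$$

Here the $\eta_j$ are independent, $\eta_0$ is exponential with rate $2\lambda$, and the others have density $\tilde k/s$. If $s=0$, only the first term occurs. Each $\eta_j$ has mean at most $1/(2\delta)$. For an integer $1\le m<2\delta T$, Markov's inequality gives

$$J_T\ge\Big(1-\frac m{2\delta T}\Big)\sum_{j<m}s^j.$$

Also $J_T\le\sum_js^j$ and $1/\sum_{j<m}s^j\le(1-s)_++1/m$. Taking $m=\lfloor\sqrt T\rfloor$ proves the first assertion.

For the second, splitting the integral at $T/2$ gives

$$e^{-2\lambda T}f_T(\mu)=\frac1\lambda\int_0^Te^{-2(\lambda-\mu)(T-\tau)}\tilde\psi(\tau)\,d\tau\le\frac{e^{-\delta'T}J_\infty+J_\infty-J_{T/2}}{\delta}.$$

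Since $J_\infty\le1/\delta'$, the first assertion shows that this tends to zero uniformly. Q.E.D.

*Proof of Lemma 5:* Let $\Sigma_j$ be the conditional covariance of $\xi_j$, and put $a_j=w^T\Sigma_j^{-1}\xi_j/(2\sqrt N)$. Define a new probability with density

$$\prod_j\frac{(1+a_j)^2}{1+Ea_j^2}.$$

Under it, $\xi_j$ has conditional mean $w/\sqrt N+O_b(1/N)$. For large $N$, its conditional second moment is bounded independently of $b$. By Chebyshev's inequality, the event in the lemma has new probability at least $1/2$, for a suitable $C'$.

Under the original probability, $Ea_j=0$, so $E(1+a_j)^4\le1+C'b^2/N+O_b(N^{-3/2})$ after enlarging $C'$. The density therefore has second moment at most $e^{1+C'b^2}$. The Cauchy–Schwarz inequality concludes the proof. Q.E.D.

*Proof of Theorem 3(a):* Put $A=V_S^HB$ and $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_r)$, so that $X=\Lambda^{-1/2}AA^H\Lambda^{-1/2}$. By Lemma 3,

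$$A_{t+N}A_{t+N}^H=e^{\Lambda T}A_t\big[I+B_t^Hf_T(R)B_t\big]^{-1}A_t^He^{\Lambda T}+o(1).$$

The bracket dominates $I+A_t^Hf_T(\Lambda)A_t$. Hence, whatever $A_t$ is,

$$A_{t+N}A_{t+N}^H\preceq e^{2\Lambda T}f_T(\Lambda)^{-1}+o(1)I.\tag{21}$$

Thus $X_{t+N}\preceq\operatorname{Diag}(1/J_T(\lambda_a))+o(1)I$. Let $\varepsilon\to0$ and then $T\to\infty$. Lemma 4 gives $X_t\preceq X_*+o(1)I$.

By Theorem 1,

$$\|P_t-\Pi\|_{\rm Fro}^2=\operatorname{Tr}G_t^2+r-2u\operatorname{Tr}X_t=r(2-u)^2+r-2u\operatorname{Tr}X_t+o(1).$$

Use $\lambda_a\lambda_b/(\lambda_a-\lambda_b)=\lambda_b+\lambda_b^2/(\lambda_a-\lambda_b)$ and (5) to obtain $u^2\mathcal E_a=4(1-u)+2us(\lambda_a)+O(\varepsilon)$. It follows that

$$(2-u)^2+1-2u\chi_a=(1-u)^2+\min\{u^2\mathcal E_a,4-2u\}+O(\varepsilon).$$

This proves (14), with equality whenever $X_t=X_*+o(1)$. Q.E.D.

*Proof of Theorem 3(b):* It suffices to argue along subsequences on which the bounded quantities $\lambda_a$ and $s(\lambda_a)$, $a\le r$, converge. Let $1,\dots,q$ be the indices with $\lim s(\lambda_a)<1$. By (a) and positivity, the other rows and columns of $X_t$ tend to zero. We may assume $q\ge1$.

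The function $s$ has Lipschitz constant at most $1/(2\delta^2)$ on $[\lambda_r,\infty)$. Together with the gap assumption when $q=r$, this gives a constant $\delta'>0$ such that $s(\lambda_q)\le1-\delta'$ and $\lambda_q-\lambda_{q+1}\ge\delta'$.

From now on, let $V=[v_1,\dots,v_q]$, $A=V^HB$, and $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_q)$. Put $\tilde A=e^{-\Lambda Nh}A_{t+N}K_N$. By Lemma 3, $\tilde A=A_t+o(1)$ and

$$K_N^HK_N=\tilde A^Hf_T(\Lambda)\tilde A+\Gamma,\qquad\tfrac12I\preceq\Gamma\preceq\big(2+C_0f_T(\lambda_{q+1})\big)I.$$

Here we used that $f_T$ is increasing in $\lambda$. If $\tilde A$ has full row rank, the matrix inversion lemma gives

$$\big[\tilde A(K_N^HK_N)^{-1}\tilde A^H\big]^{-1}=f_T(\Lambda)+(\tilde A\Gamma^{-1}\tilde A^H)^{-1}.$$

Let $\sigma_{\min}$ denote the $q$th singular value. By Lemma 4,

$$\big\|(A_{t+N}A_{t+N}^H)^{-1}-\operatorname{Diag}(J_T(\lambda_a)/\lambda_a)\big\|\le\vartheta(T)\,\sigma_{\min}(\tilde A)^{-2}+o(1),\tag{22}$$

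where $\vartheta(T)\to0$ as $T\to\infty$.

The diagonal matrix in (22) is bounded by $1/(\delta\delta')$. Fix $T_1$ with $\vartheta(T_1)\le1/32$. For windows of duration $T_1$, there is then a constant $\sigma_*>0$ such that

$$\sigma_{\min}(A_{t+N})\ge\min\{\sigma_*,\,4\sigma_{\min}(\tilde A)\}.\tag{23}$$

Since $\tilde A=A_t+o(1)$, a fixed positive lower bound on $\sigma_{\min}(A)$ at one time persists at the ends of all later windows. By (11), it persists between them, with a smaller constant.

Such a bound holds at time zero by hypothesis. We may therefore apply (22) with arbitrarily large $T$. Lemma 4 gives $A_tA_t^H=\operatorname{Diag}(\lambda_a\chi_a)+o(1)$, as required. Q.E.D.

*Proof of Theorem 3(c):* Under (7), the numbers $\lambda_n$, $u$, $1-u$, and $\lambda_r-\lambda_{r+1}$ are bounded below, and $h\asymp\gamma\asymp1/n$.

*Step 1: The state becomes balanced.* Use (18) with $\omega_-=1/L$ and $\omega_+=1/u-1$. In this band, $I\preceq G\preceq2I$. Thus $Z$ is bounded and $Y=W^HRW\succeq cI$. By Step 1 of the proof of Theorem 1, the exit time $\zeta$ from the band exceeds $e^L$ with high probability.

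Use (8) with $\nu=u$. Here

$$\varphi=-u^2(\alpha_2-\kappa)-\gamma y^HGy+2\gamma u|y|^2.$$

The variables $\varphi$, $\alpha_2-\kappa$, and $\beta-2-\kappa u$ are $O(\sqrt\gamma)$ in each fixed $L^p$. Since $E[(|x|^2-\operatorname{Tr}R)xx^H]=R^2$, we also have $E(\varphi yy^H)=O(\gamma)$. Consequently,

$$E\|\Delta'\|_{\rm Fro}^2-\|\Delta\|_{\rm Fro}^2=-4\gamma(2+\kappa u)\operatorname{Tr}(\Delta^2Y)-2\gamma\kappa\operatorname{Tr}(\Delta^3Y)+O(\gamma^2\|\Delta\|+\gamma^{3/2}\|\Delta\|^2+\gamma^3).$$

As $\Delta\succeq-I/L$ and $Y\succeq cI$, the right side is at most $-c\gamma\|\Delta\|_{\rm Fro}^2+C\gamma^3$. Hence, for a time $t_1\asymp n\log n$,

$$E\big(\|\Omega_t-I\|^2\,1_{t<\zeta}\big)\le Ch^2,\qquad t\ge t_1.\tag{24}$$

With high probability, $W_{t_1}$ is balanced. The preceding results hold for arbitrary sequences of balanced starts, so by the Markov property they apply from time $t_1$. Theorem 1 gives $G_t=(2-u)I+o(1)$, and (a) gives $\|W_t^H\Pi W_t\|\le u+o(1)$ for $t\ge 2t_1$. With high probability, therefore,

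$$W_t^H\Pi^\perp W_t\succeq(1-u)I,\qquad2t_1\le t\le e^L.\tag{25}$$

*Step 2: The noise is nondegenerate.* Keep the notation of (b), and from time $2t_1$ include (25) in the localization. For a window of duration $T_1$, (19) reads

$$\tilde A=A_t+\mathcal M+\mathcal R,\qquad\mathcal M=h\sum_{j<N}\xi_j,$$

where $\xi_j=e^{-\Lambda(j+1)h}V^H(D_{t+j}-ED_{t+j})K_{j+1}$. Conditionally on the start of the window, $E\|\mathcal M\|^2\le Ch$. By (24) and Chebyshev's inequality, with high probability $\|\mathcal R\|\le\sqrt h$ in each of the first $h^{-1/2}$ consecutive windows.

We check the covariance condition of Lemma 5. Let $\Pi_B^\perp$ project onto the orthogonal complement of the range of $B$. By (25), $B^H\Pi^\perp B\succeq cB^HB$. The angle between the ranges of $B$ and $V$ is thus bounded below, so $V^H\Pi_B^\perp V\succeq cI$.

The vector $\Pi_B^\perp g$ is independent of $z$. Conditioning on $z$ in (9) gives, for every $q\times r$ matrix $\Theta$,

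$$\operatorname{Var}\operatorname{Re}\operatorname{Tr}(\Theta^HV^HD)\ge\tfrac12E|\Pi_B^\perp V\Lambda\Theta\Omega z|^2\ge c\|\Theta\|_{\rm Fro}^2.$$

The other factors in $\xi_j$ are predictable, bounded, and boundedly invertible. Fourth moments are bounded by (3). Lemma 5 therefore applies.

Write a thin singular value decomposition $A_t=U_1\Sigma U_2^H$, and choose the target in Lemma 5 to be a large multiple of $U_1U_2^H$. Adding this target raises all $q$ singular values equally. For every fixed $b$, we obtain, conditionally on the past,

$$\Pr\big(\sigma_{\min}(A_t+\mathcal M)\ge b\sqrt h\big)\ge p(b)>0.\tag{26}$$

*Step 3: Escape.* Group the windows into trials, each with windows numbered $0,\dots,\lceil\log_2(1/h)\rceil$. Call a trial successful if the event in (26) occurs in window $0$, and $\|\mathcal M\|\le2^ib\sqrt h/4$ in each window $i\ge1$. Choose $b\ge4$ so large that $\sum_{i\ge1}16C/(4^ib^2)\le1/2$. Each trial then succeeds with conditional probability at least $p(b)/2$.

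In a successful trial, induction with (23) gives

$$\sigma_{\min}(A)\ge\min\{\sigma_*,2^ib\sqrt h\}$$

at the start of window $i\ge1$. Indeed, while the second term is the smaller, $\mathcal M+\mathcal R$ removes at most half of it. Once $\sigma_*$ is reached, it is retained because $\tilde A=A_t+o(1)$. The trial therefore ends with $\sigma_{\min}(A)\ge\sigma_*$.

A trial takes $O(n\log n)$ iterations. A number of trials tending to infinity fits before time $t_*/2$ and within the first $h^{-1/2}$ windows. With high probability, one succeeds. The last part of the proof of (b) applies from that time. Q.E.D.

*Proof of Corollary 1:* Put $\hat e(\phi)=e(\phi/n)/\sqrt n$, $S(\phi)=\sin(\phi/2)/(\phi/2)$, and $d=S(2\phi_0)\in(0,1)$. Then $\hat e(\phi)^H\hat e(\phi')\to S(\phi-\phi')$.

The dominant eigenvectors are proportional to $\hat e(\phi_0)\pm\hat e(-\phi_0)$, with eigenvalues $\sigma^2[1+\rho(1\pm d)+o(1)]$. Theorem 3(c) applies. With $u$ now denoting its limit, the limiting weights are

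$$\chi_\pm=\Big(1-\frac{\kappa_0u}{2\rho(1\pm d)}\Big)_+ .$$

The hypothesis on $\kappa_0$ gives $\chi_+>\chi_-$.

Let $v$ be a deterministic unit vector in the noise subspace. The argument for (21), applied to this single row, gives

$$|v^HB_t|^2\le e^{2\sigma^2T}/f_T(\sigma^2)+o(1).$$

The function $\lambda\mapsto e^{-2\lambda T}f_T(\lambda)$ is decreasing. The bound is therefore at most $\lambda/J_T(\lambda)+o(1)$ for any $\lambda>\sigma^2$. Choose $\lambda-\sigma^2$ to be a constant so small that $s(\lambda)\ge1$. Lemma 4 then gives $v^HW_t=o(1)$.

For each fixed $\phi$, it follows that

$$\hat e(\phi)^HP_t\hat e(\phi)\to\Phi(\phi)=u\sum_\pm\chi_\pm\frac{[S(\phi-\phi_0)\pm S(\phi+\phi_0)]^2}{2(1\pm d)}$$

in probability. With high probability, $\|P_t\|\le2$, so the second derivative of the left side is uniformly bounded. Its first derivative thus converges uniformly on compact sets. Finally,

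$$\dot\Phi(\phi_0)=-\dot\Phi(-\phi_0)=u(\chi_+-\chi_-)\,\dot S(2\phi_0)\ne0,$$

since $\dot S<0$ on $(0,2\pi)$. With high probability, there is no stationary point in fixed neighborhoods of $\pm\phi_0$. As $\theta=\phi/n$ and $|e(\theta)|^2=n$, the corollary follows. Q.E.D.
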